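\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Khintchine's constant under pairwise independence]{On the Khintchine constant for an even number of pairwise independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pass and Spektor proved that, for even $N$ and $p\geq 2$, the best constant in the upper Khintchine inequality for $N$ pairwise independent Rademacher random variables is $N^{1/2-1/p}$. We give a shorter, self-contained proof. The extremal signs are obtained as the parities of $N$ random labels, which are either all equal or all different. Their pairwise independence follows from the fact that the diagonal makes up a fraction $1/N$ of an $N\times N$ array.

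\medskip

\noindent 2020 Classification: 60E15, 60C05

\noindent Keywords: Khintchine inequality, pairwise independence, random permutations.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the behaviour of Khintchine's inequality under limited independence. A \emph{Rademacher random variable} takes the values $1$ and $-1$, each with probability $1/2$. The upper Khintchine inequality \cite{Kh} says that for every $p\geq2$ there is a constant $C(p)$ such that
\[
\Big(\EE\Big|\sum_{i=1}^N a_i\eps_i\Big|^p\Big)^{1/p}\leq C(p)\,\|a\|_2
\]
for all $N$, all $a\in\R^N$ and all mutually independent Rademacher variables $\eps_1,\dots,\eps_N$. One may ask what becomes of the constant when less independence is assumed.

\begin{definition}
A \emph{Rademacher vector} is a random vector $\eps=(\eps_1,\dots,\eps_N)$ with Rademacher coordinates. It is \emph{$k$-wise independent} if every family of at most $k$ of its coordinates is independent, and \emph{pairwise independent} if this holds with $k=2$.
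\end{definition}

Following Pass and Spektor \cite{PS}, put
\begin{equation}\label{constant}
C(N,p,k)=\sup_{a,\,\eps}\Big(\EE\Big|\sum_{i=1}^N a_i\eps_i\Big|^p\Big)^{1/p},
\end{equation}
where $a\in\R^N$ satisfies $\|a\|_2=1$ and $\eps$ is a $k$-wise independent Rademacher vector. Their main theorem \cite[Theorem 3.1]{PS} is that $C(N,p,2)=N^{1/2-1/p}$ for even $N$ and $p\geq2$, and that a single vector $\eps$, with equal coefficients, is extremal for all these $p$.

The upper bound is a short interpolation argument. The substance of the theorem is the existence of pairwise independent signs whose sum is $\pm N$ with probability $1/N$ and is $0$ otherwise. In \cite{PS} one mixes the uniform laws on the constant and on the balanced sign vectors, finds the two-coordinate probabilities of the balanced law, and checks that each of the four probabilities for the mixture simplifies to $1/4$. Existence can also be deduced from a criterion of Benjamini, Gurel-Gurevich and Peled \cite{BGP} (see \cite[Lemma 2.1]{PYY}). On that route one matches two moments of the sum, symmetrizes, and recovers the joint probabilities from the moments. When $N$ is a power of $2$, there is also an example built from Walsh functions, due to a referee of \cite{PS}.

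We avoid both the computation of the marginals and the matching of moments by working with labels in $[N]=\{1,\dots,N\}$ and passing to signs only at the end. Two entries of a random permutation are uniformly distributed off the diagonal of $[N]^2$, and a random constant vector supplies the missing diagonal. This observation is the whole verification of pairwise independence, and it also explains the weight $1/N$.

The device is classical in special cases. For $N=3$ our label vector is the nine-point example of pairwise independence in Feller's book \cite[Chapter V]{F}, made of the six permutations of three letters and the three constant triples. The alternative between constants and permutations also occurs in the standard construction by random affine maps of a finite field (see \cite{J} for prime fields). The contribution here is to use the device, for every even $N$, to shorten the proof of the theorem. The signs we obtain have the same law as those in \cite{PS}.

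Section 2 gives the upper bound and Section 3 the construction. The closing remarks are not needed for the proof.

\section{An upper estimate on $C(N,p,2)$}

The following is the interpolation argument of \cite[Proposition 2.1]{PS} in the case $k=2$, where it requires no appeal to the classical Khintchine inequality.

\begin{proposition}\label{upper}
If $N\geq1$ and $p\geq2$, then $C(N,p,2)\leq N^{1/2-1/p}$.
\end{proposition}

\begin{proof}
Let $S=\sum_i a_i\eps_i$, where $\|a\|_2=1$ and $\eps$ is a pairwise independent Rademacher vector. The $\eps_i$ are orthonormal, so $\EE S^2=1$, and $|S|\leq\sqrt N$ by Cauchy--Schwarz. Hence
\begin{equation}\label{interpolation}
\EE|S|^p\leq(\sqrt N)^{p-2}\,\EE S^2=N^{p/2-1}.\qedhere
\end{equation}
\end{proof}

\section{Pairwise independence: attaining the estimate for even $N$}

\begin{theorem}[Pass and Spektor]\label{main}
For every even $N\geq 2$ there is a pairwise independent Rademacher vector $(\eps_1,\dots,\eps_N)$ which satisfies, with $a=(1,\dots,1)$,
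\begin{equation}\label{equality}
\Big(\EE\Big|\sum_{i=1}^N a_i\eps_i\Big|^p\Big)^{1/p}=N^{1/2-1/p}\,\|a\|_2\qquad\text{for all }p\geq2.
\end{equation}
Hence $C(N,p,2)=N^{1/2-1/p}$ for even $N$ and $p\geq2$.
\end{theorem}

\begin{proof}
Choose a random vector $X\in[N]^N$ by the rule
\[
X=\begin{cases}
\text{a uniformly random constant vector }(u,\dots,u), & \text{with probability }1/N,\\
\text{a uniformly random permutation of }(1,\dots,N), & \text{otherwise.}
\end{cases}
\]
For $i\neq j$, the pair $(X_i,X_j)$ is uniform on the diagonal of $[N]^2$ in the first case, and uniform off the diagonal in the second. The diagonal is a fraction $1/N$ of $[N]^2$, so $(X_i,X_j)$ is uniform on $[N]^2$.

Exactly half of the numbers in $[N]$ are even. Therefore the signs $\eps_i=(-1)^{X_i}$ are pairwise independent Rademacher variables, and their sum is $\pm N$ in the first case and $0$ in the second. Thus $\EE|\sum_i\eps_i|^p=N^{p-1}$, which is \eqref{equality} because $\|a\|_2=\sqrt N$. Proposition \ref{upper} gives the matching upper bound.
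\end{proof}

\begin{remark}
The Walsh example of \cite[Remark 3.3]{PS} comes from the same mechanism. Let $F$ be a field with $N=2^m$ elements, and put $X_t=At+B$ for $t\in F$, where $A$ and $B$ are independent and uniform on $F$. When $A=0$, which has probability $1/N$, this is a uniformly random constant vector. When $A\neq0$, it is a random permutation of $F$ in which any two entries are uniform off the diagonal. The proof above therefore applies, with parity replaced by a nontrivial additive character $\chi\colon F\to\{-1,1\}$. The resulting vector $\eps_t=\chi(B)\chi(At)$ is a random sign times a uniformly random Walsh function.
\end{remark}

\begin{remark}
As noted in \cite[Remark 3.4]{PS}, the vector of Theorem \ref{main} is even $3$-wise independent. Indeed, replacing each $X_i$ by $N+1-X_i$ preserves the law of $X$ and turns $\eps$ into $-\eps$, so every product of three coordinates has mean zero. For distinct $i,j,l$ and any signs $r,s,t$, it follows that
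\[
\PP(\eps_i=r,\ \eps_j=s,\ \eps_l=t)=\tfrac18\,\EE\big[(1+r\eps_i)(1+s\eps_j)(1+t\eps_l)\big]=\tfrac18 .
\]
Since $C(N,p,3)\leq C(N,p,2)$, we obtain $C(N,p,3)=N^{1/2-1/p}$ for even $N$ and $p\geq2$.
\end{remark}

\begin{remark}
The assumption that $N$ is even cannot be dropped; the argument follows the analysis of equality in \cite[Proposition 3.2]{PS}. Let $N\geq2$ and $p>2$, and suppose that equality holds in \eqref{interpolation}. Then $|S|\in\{0,\sqrt N\}$ almost surely, and both values occur with positive probability because $\EE S^2=1$. The value $\sqrt N$ requires equality in Cauchy--Schwarz, so all the $|a_i|$ are equal. The value $0$ then requires $N$ to be even. The supremum in \eqref{constant} is attained, since the unit sphere and the set of admissible laws on $\{-1,1\}^N$ are compact. Hence $C(N,p,2)<N^{1/2-1/p}$ for odd $N\geq3$ and $p>2$.
\end{remark}

\end{document}
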